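# Stability of Two Timescale Learning for the Generalized Reduced Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized reduced linear program (GRLP) approximates both the value function and the Lagrange multipliers of a Markov decision process linearly. We determine when stochastic gradient descent-ascent on its Lagrangian has bounded iterates. If the multipliers use the faster timescale, the iterates are bounded and the value function converges. If the value weights use the faster timescale, stability is decided by the constraints that are *slack* at the optimum. For a nondegenerate GRLP, the iterates are then bounded if and only if these constraints satisfy an observability condition. When it fails, the weights grow like the fourth root of the step-size ratio. When it holds, they oscillate forever with an amplitude that just reaches a slack constraint. Thus deleting or averaging constraints can destabilize learning without changing the solution of the program.

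## Introduction

The approximate linear program (ALP) [2], [3] approximates the optimal value function of a Markov decision process (MDP) using few variables, but it has one constraint for each state-action pair. The reduced linear program keeps a sample of these constraints [4]. The GRLP of Lakshminarayanan and Bhatnagar [1] keeps a few positive linear combinations of them, which amounts to approximating the Lagrange multipliers linearly.

In reinforcement learning (RL) the model is unknown, and the program has to be solved from sampled transitions. A primal-dual scheme of this kind was given for optimal stopping in [6]. Section XIV-D of [1] asserts, without an analysis, that such a scheme can be guaranteed to converge once its multipliers are approximated linearly. Convergence requires in particular that the iterates be *stable*, i.e., bounded.

We ask how stability depends on the constraints that are kept. The answer depends on the order of the timescales.

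1) With faster multipliers, the scheme is stable for every GRLP that has a unique solution, and the value weights converge to that solution (Theorem 9).
2) With faster value weights, stability for a nondegenerate GRLP is equivalent to a linear-algebraic condition on its slack constraints (Theorem 16).
3) In the latter order, the weights fail to converge to the solution even when they are stable (Theorem 18).

## I. Generalized Reduced Linear Program

Consider an MDP with $n$ states, $d$ actions, transition probabilities $p_a(s,s')$, rewards $g_a(s)$ and discount factor $\alpha\in(0,1)$. Let $P$ and $E$ be the $nd\times n$ matrices whose rows indexed by $(s,a)$ are $p_a(s,\cdot)$ and the unit vector $e_s^\top$ respectively. With $HJ=g+\alpha PJ$, the optimal value function $J^*$ is the least $J$ such that $EJ\ge HJ$.

Given an $n\times k$ feature matrix $\Phi$ with rows $\phi(s)^\top$ and a matrix $W\in\mathbb R_+^{nd\times m}$, the GRLP is

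$$\min_{r\in\mathbb R^k}\ c^\top\Phi r\qquad\text{s.t.}\quad W^\top E\Phi r\ge W^\top H\Phi r. \tag{1}$$

The ALP is the case $W=I$. As in [5], we do not confine $r$ to a bounded set.

*Assumption 1:* $\Phi$ has rank $k\ge2$ and its first column is $\mathbf 1$. The vector $c$ is a probability distribution with positive entries. Each column of $W$ sums to 1.

*Assumption 2:* The GRLP has a unique solution $\hat r$. We write $\hat J_c=\Phi\hat r$.

Let $f=\Phi^\top c$, $M=W^\top(E-\alpha P)\Phi$ and $h=W^\top g$. Then (1) reads $\min\{f^\top r: Mr\ge h\}$, and Assumption 1 gives

$$Me_1=(1-\alpha)\mathbf 1,\qquad \|Mx\|_\infty\le(1+\alpha)\|\Phi x\|_\infty . \tag{2}$$

Fix a dual solution $\hat q\ge0$ and let $\delta=M\hat r-h\ge 0$. Then $M^\top\hat q=f$ and $\delta^\top\hat q=0$.

*Definition 1:* The *binding* and *slack* constraints are $B=\{i:\delta(i)=0\}$ and $N=\{i:\delta(i)>0\}$. As subscripts, $B$ and $N$ select rows or coordinates. The GRLP is *nondegenerate* if $B$ has $k$ elements and $\hat q(i)>0$ for all $i\in B$.

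In the nondegenerate case $M_B$ is invertible, since a nonzero $v$ with $M_Bv=0$ would give a second solution $\hat r+\epsilon v$.

## II. Two Timescale Primal-Dual Scheme

Let $\mu$ be a distribution on state-action pairs that is positive wherever the corresponding row of $W$ is nonzero. At each time $t\ge1$, independently of the past, draw $(s_t,a_t)\sim\mu$, a next state $s_t'\sim p_{a_t}(s_t,\cdot)$, and an independent state $s^0_t\sim c$. Let $w_t^\top$ be row $(s_t,a_t)$ of $W$ divided by $\mu(s_t,a_t)$. Then

$$M_t=w_t\big(\phi(s_t)-\alpha\phi(s_t')\big)^\top,\qquad h_t=g_{a_t}(s_t)\,w_t,\qquad f_t=\phi(s^0_t)$$

are bounded unbiased estimates of $M$, $h$ and $f$. Descent-ascent on the Lagrangian $f^\top r+q^\top(h-Mr)$, started from any $r_1\in\mathbb R^k$ and $q_1\in\mathbb R^m_+$, is

$$r_{t+1}=r_t+\eta_t\,(M_t^\top q_t-f_t),\qquad q_{t+1}=\big[q_t+\gamma_t\,(h_t-M_tr_t)\big]_+ . \tag{3}$$

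*Assumption 3:* The step-sizes are $\eta_t=\eta_1t^{-\kappa_r}$ and $\gamma_t=\gamma_1t^{-\kappa_q}$, where $\eta_1,\gamma_1>0$, $\kappa_r,\kappa_q\le1$ and

$$3\min(\kappa_r,\kappa_q)+\max(\kappa_r,\kappa_q)>2 .$$

This includes the usual range $\kappa_r,\kappa_q\in(1/2,1]$. The multipliers are *faster* if $\kappa_q<\kappa_r$, and the weights are faster if $\kappa_r<\kappa_q$. Assumptions 1–3 are in force throughout.

*Definition 2:* The scheme is *stable* if $\sup_t(|r_t|+|q_t|)<\infty$ almost surely (a.s.), where $|\cdot|$ is the Euclidean norm.

**Motivation for our work:**

Scheme (3) is a stochastic form of the Arrow–Hurwicz method [7], which has long been known to oscillate on linear programs. Holding and Lestas [19] describe the limiting oscillations of noiseless saddle point flows with constant gains. Shugart and Altschuler [18] show by a determinant argument that nonnegative step-sizes cannot make both variables converge in an unconstrained bilinear game. Neither result decides boundedness for (3) when the step-size ratio diverges.

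The two timescale theory of [8] assumes stability. Sufficient conditions for stability are given in [10], building on [9], and are extended to Markov noise in [11]. This approach needs the fast dynamics to have a globally attracting equilibrium when the slow variable is frozen. In (3) the drift of each variable depends only on the other variable, so that hypothesis fails in both orders.

Available guarantees for related schemes use averaging [13], regularization or perturbation [14]–[16], or projection [12], [17]. In particular, [17] controls the slow variable when the fast one is confined to a compact set. To our knowledge, the following questions have not been addressed.

- For which matrices $W$, and for which order of the timescales, is (3) stable?
- Can constraints that play no role in the solution of the GRLP affect whether that solution is learned?

## III. A Simple Energy Bound

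Below, $C$ denotes deterministic constants, whereas $O(\cdot)$ and $o(\cdot)$ may depend on the sample path. Conditioning at time $t$ is on the samples drawn before $t$.

Let $x_t=r_t-\hat r$ and $y_t=q_t-\hat q$. Write the second recursion in (3) as $q_{t+1}=q_t+\gamma_t(h_t-M_tr_t+\rho_t)$, where the reflection term satisfies $\rho_t\ge0$ and $\rho_t^\top q_{t+1}=0$. The noise terms

$$\xi_t=(M_t-M)^\top q_t-(f_t-f),\qquad \zeta_t=(h_t-h)-(M_t-M)r_t$$

are martingale differences. We have $|\xi_t|\le C(1+|y_t|)$ and $|\zeta_t|+|\rho_t|\le C(1+|x_t|)$.

We magnify the slow variable so that both recursions have the step-size $\tau_t=\sqrt{\eta_t\gamma_t}$. Set

$$(K_t^r,K_t^q)=\begin{cases}(\sqrt{\gamma_t/\eta_t},\,1)&\text{if }\kappa_q\le\kappa_r,\\ (1,\,\sqrt{\eta_t/\gamma_t})&\text{if }\kappa_r<\kappa_q,\end{cases}\qquad K_t=K_t^rK_t^q .$$

The sequence $K_t$ is nondecreasing and $\tau_t/K_t$ is the slower step-size. Assumption 3 gives, for some $\epsilon_0>0$,

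$$\sum_t\tau_t^2K_t<\infty,\qquad \tau_tK_t^2\le Ct^{-\epsilon_0},\qquad \frac{\tau_t}{K_t}\ge\frac1{Ct}. \tag{4}$$

Define $X_t=K^r_tx_t$, $Y_t=K^q_ty_t$, $Z_t=(X_t,Y_t)$ and $U_t=|Z_t|^2/K_t^2$. Then (3) becomes

$$\begin{aligned}K^r_tx_{t+1}&=X_t+\tau_t\big(M^\top Y_t+K_t^q\xi_t\big),\\ K^q_ty_{t+1}&=Y_t+\tau_t\big(-MX_t+K^r_t(\rho_t-\delta+\zeta_t)\big).\end{aligned} \tag{5}$$

The noise $\omega_t=(K^q_t\xi_t,K^r_t\zeta_t)$ obeys $|\omega_t|\le CK_t(1+\sqrt{U_t})$. Energy is lost through the quantity

$$D_t=\delta^\top q_t+\hat q^\top\rho_t\ \ge0 .$$

We shall also need our estimates for a component of $Z_t$.

*Definition 3:* Orthogonal projections $\Pi$ on $\mathbb R^k$ and $\Pi'$ on $\mathbb R^m$ are *compatible* if $M\Pi=\Pi'M$, if $\Pi'$ fixes every vector supported on $N$, and if a.s. $\Pi'\rho_t=\rho_t$ for all large $t$. For such a pair we write $\tilde Z_t=(\tilde X_t,\tilde Y_t)=(\Pi X_t,\Pi'Y_t)$.

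The identity maps are compatible, and no other pair is used before Lemma 13.

*Lemma 4:* Whenever $\Pi'\rho_t=\rho_t$,

$$\frac{|\tilde Z_{t+1}|^2}{K_{t+1}^2}\le\frac{|\tilde Z_t|^2-2\tau_tK_tD_t+2\tau_t\tilde Z_t^\top\omega_t}{K_t^2}+C\tau_t^2(1+U_t). \tag{6}$$

*Proof:* Let $Z^+$ be the left side of (5), and let $Z^-=Z^+-(0,\tau_tK_t^r\rho_t)$. Since $\rho_t^\top y_{t+1}=-\hat q^\top\rho_t$,

$$|\tilde Z^+|^2\le|\tilde Z^-|^2-2\tau_tK_t\,\hat q^\top\rho_t .$$

Now expand $|\tilde Z^-|^2$ around $\tilde Z_t$. The terms $\tilde X_t^\top M^\top\tilde Y_t$ and $-\tilde Y_t^\top M\tilde X_t$ cancel. Also $K_t^r\delta^\top\tilde Y_t=K_t\delta^\top q_t$ and $|Z^--Z_t|^2\le C\tau_t^2K_t^2(1+U_t)$. Hence $|\tilde Z^+|^2/K_t^2$ is at most the right side of (6). Finally, $|\tilde Z_{t+1}|/K_{t+1}\le|\tilde Z^+|/K_t$ because $K^r_t$ and $K^q_t$ are nondecreasing. ∎

*Lemma 5:* Almost surely, $U_t$ has a finite limit and $\sum_tD_t/t<\infty$. If the weights are faster, then also $\sum_t|X_t|^2/(tK_t^2)<\infty$ a.s.

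*Proof:* We use the Robbins–Siegmund theorem [20]: a nonnegative adapted sequence with $\mathbf E_tV_{t+1}\le(1+\epsilon_t)V_t+\epsilon_t$, where $\epsilon_t\ge0$ is summable, converges a.s.

Take the identity pair in Lemma 4. When the weights are faster, the last inequality in its proof discards exactly $F_t=(K_t^{-2}-K_{t+1}^{-2})|X_{t+1}|^2$. Otherwise put $F_t=0$. The theorem applies to

$$V_t=U_t+\sum_{j<t}\big(2\tau_jK_j^{-1}D_j+F_j\big)$$

with $\epsilon_t=C\tau_t^2$. So the series converges, and therefore so does $U_t$. The claims follow from (4) and, for faster weights, from $K_t^{-2}-K_{t+1}^{-2}\asymp1/(tK_t^2)$. ∎

If $\kappa_r=\kappa_q$, then $K_t$ is constant and Lemma 5 already proves stability. **From now on $\kappa_r\ne\kappa_q$**, so that $K_t\to\infty$ and $t\tau_t\to\infty$. Lemma 5 then gives only $|Z_t|=O(K_t)$.

## IV. Improved Bounds on Windows

*Definition 6:* Let $T_t=\sum_{j<t}\tau_j$. The *window* of length $L$ starting at $t$ is $I_t(L)=\{u\ge t:T_u-T_t\le L\}$. We interpolate by setting $Z(T)=Z_t$ for $T_t\le T<T_{t+1}$.

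Since $t\tau_t\to\infty$, the ratios $u/t$, $\tau_u/\tau_t$ and $K_u/K_t$ tend to 1 uniformly over $u\in I_t(L)$.

*Lemma 7:* Fix a compatible pair and let $b_t=1+|\tilde Z_t|$. Almost surely, for every $L$, the following hold as $t\to\infty$, uniformly over $u\in I_t(L)$. All sums are over $t\le j<u$.

$$\sum\tau_j\omega_j=o(1),\qquad |\tilde Z_u|\le2b_t, \tag{7}$$

$$(K_t/K_u)^2\Big(|\tilde Z_u|^2+2\sum\tau_jK_jD_j\Big)\le|\tilde Z_t|^2+o(b_t), \tag{8}$$

$$\tilde X_u-\tilde X_t=\sum\tau_jM^\top\tilde Y_j+o(b_t), \tag{9}$$

$$\tilde Y_u-\tilde Y_t=\sum\tau_j\big(-M\tilde X_j+K_j^r(\rho_j-\delta)\big)+o(b_t). \tag{10}$$

*Proof:* Fix integers $L$ and $G$. For $j\in I_t(L)$, consider the martingale differences

$$\tau_j\omega_j\,\mathbb 1\{U_j\le G\},\qquad (K_t/K_j)^2\,\tau_j\,b_t^{-1}\tilde Z_j^\top\omega_j\,\mathbb 1\{U_j\le G,\ |\tilde Z_j|\le2b_t\}.$$

Both are bounded by $C\tau_jK_j$. By (4), the squares of these bounds sum to at most $Ct^{-\epsilon_0}$ over the window. By the maximal Azuma inequality, the probability that some partial sum exceeds $\epsilon$ in norm is at most $C\exp(-\epsilon^2t^{\epsilon_0}/C)$. This is summable in $t$, so the partial sums tend to zero uniformly a.s. Since $\sup_jU_j<\infty$, the restriction $U_j\le G$ can be dropped. This proves the first part of (7).

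Suppose that $t$ is large and $|\tilde Z_j|\le2b_t$ for $t\le j<u$. Sum (6) over these $j$ and multiply by $K_t^2$. The martingale term is $o(b_t)$, and the last term is $O(\tau_tK_t^2)=o(1)$. This gives (8), which in turn gives $|\tilde Z_u|\le2b_t$. Induction on $u$ proves both statements on the whole window.

For (9) and (10), project (5) and sum. Changing the scale factors from time $j$ to time $j+1$ contributes a total error of at most $2b_t\log(K_u/K_t)=o(b_t)$. ∎

The next lemma is the main tool. It shows that losing any fixed amount of amplitude per window, however small, forces boundedness.

*Lemma 8:* Almost surely, if $\tilde Z_t$ is unbounded, then there are times $t_l\to\infty$ with $R_l=|\tilde Z_{t_l}|\to\infty$ such that, for every $L$ and uniformly over $u\in I_{t_l}(L)$,

$$|\tilde Z_u|/R_l\to1,\qquad \sum_{t_l\le j<u}\tau_jK_jD_j=o(R_l). \tag{11}$$

*Proof:* For an integer $l\ge1$, call $t$ *$l$-lossless* if $|\tilde Z_t|\ge l$ and

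$$(K_t/K_u)|\tilde Z_u|>|\tilde Z_t|-1/l\qquad\text{for all }u\in I_t(l).$$

If there are infinitely many such times for every $l$, choose an $l$-lossless $t_l\ge l$. Then $(K_{t_l}/K_u)^2|\tilde Z_u|^2\ge R_l^2-2R_l/l$, and (8) gives (11).

Otherwise there is an $l$ such that every large $t$ with $|\tilde Z_t|\ge l$ has a successor $u\in I_t(l)$, $u>t$, satisfying

$$\frac{|\tilde Z_u|}{K_u}\le\frac{|\tilde Z_t|-1/l}{K_t}\le\frac{|\tilde Z_t|}{K_t}-\frac1{l^2}\sum_{t\le j<u}\frac{\tau_j}{K_j}.$$

Since $\sum\tau_j/K_j=\infty$, every chain of successors ends. Hence $|\tilde Z_t|<l$ at arbitrarily late times.

Start from such a late time and put $b=2(1+l)$. If $|\tilde Z_t|<l$, move to $t+1$, where the norm is at most $b$ by (7). If $l\le|\tilde Z_t|\le b$, move to the successor, where the norm is at most $(K_u/K_t)(b-1/l)\le b$. The norm is thus at most $b$ at every visited time. By (7) it is at most $2(1+b)$ in between, so $\tilde Z_t$ is bounded. ∎

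As in the method of Borkar and Meyn [9], we now divide a large trajectory by its size and pass to a limit. Here the limiting dynamics conserve energy, so we shall obtain contradictions from (11) instead of from contraction.

## V. Faster Multipliers

**Main Result 1: Stability and convergence with faster multipliers**

*Theorem 9:* Let $\kappa_q<\kappa_r$. Then the scheme is stable, and a.s.

$$|r_t-\hat r|=O\big(\sqrt{\eta_t/\gamma_t}\big). \tag{12}$$

*Proof:* Here $X_t=K_tx_t$ and $Y_t=y_t$, so it suffices to show that $Z_t$ is bounded. Suppose not, and apply Lemma 8 with the identity pair. By (9) and the Arzelà–Ascoli theorem, a subsequence of $X(T_{t_l}+\cdot)/R_l$ converges locally uniformly on $[0,\infty)$ to a path $\bar X$ with $|\bar X|\le1$.

Since $q_j\ge0$, (2) gives

$$e_1^\top M^\top Y_j=(1-\alpha)\mathbf 1^\top y_j\ge(1-\alpha)\big(|Y_j|-2\|\hat q\|_1\big).$$

The first coordinate of (9) therefore yields, for every $L$,

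$$\limsup_l\frac1{R_l}\int_0^L|Y(T_{t_l}+T)|\,dT\le\frac2{1-\alpha}.$$

The right side does not depend on $L$. By (9), $\bar X$ has finite total variation, and so has a limit $v$ at infinity. By (11) and $|X|\ge|Z|-|Y|$, we have $\int_0^\infty(1-|\bar X|)\,dT<\infty$. Hence $|v|=1$.

The coordinates in $B$ of (10), together with $\rho_j\ge0$, give $\int_0^LM_B\bar X\,dT\ge-2\cdot\mathbf 1$. Multiplying (10) by $\hat q^\top$ and using (11) gives $\int_0^Lf^\top\bar X\,dT\le2|\hat q|$. Dividing by $L$ and letting $L\to\infty$, we get $M_Bv\ge0$ and $f^\top v\le0$. Then $\hat r+\epsilon v$ solves the GRLP for small $\epsilon>0$, contrary to Assumption 2. ∎

## VI. Faster Value Weights

In this section and the next, the GRLP is nondegenerate.

*Definition 10:* A *mode* is a unit eigenvector $v$ of $M_B^\top M_B$. We denote its eigenvalue by $\sigma^2$, with $\sigma>0$, and put $v'=M_Bv/\sigma$. The mode is *hidden* if $M_Nv=0$. The span of the hidden modes is denoted by $\mathcal H$. In particular, $\mathcal H=\mathbb R^k$ if $N$ is empty.

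The condition $\mathcal H=\{0\}$ is the Hautus test [21] for observability of the pair $(M_N,M_B^\top M_B)$. The space $\mathcal H$ lies in $\ker M_N$ and is invariant under $M_B^\top M_B$, so it has an orthonormal basis of hidden modes.

For the rest of this section let $\kappa_r<\kappa_q$. Thus $K_t^r=1$, $X_t=x_t$ and $Y_t=K_ty_t$.

*Lemma 11:* Fix a compatible pair, a sample path on which Lemma 7 holds, and $L_0\in(0,\infty]$. Suppose that $t_l\to\infty$, that $R_l=|\tilde Z_{t_l}|\to\infty$, and that the second relation in (11) holds for every $L<L_0$. Then a subsequence of $\tilde Z(T_{t_l}+\cdot)/R_l$ converges locally uniformly on $[0,L_0)$ to a path $(\bar X,\bar Y)$ of norm 1 at time 0, with

$$\bar Y_N=0,\qquad \dot{\bar X}=M_B^\top\bar Y_B,\qquad \dot{\bar Y}_B=-M_B\bar X,\qquad M_N\bar X\ge0 . \tag{13}$$

*Proof:* We have $\tilde Y_{j,N}=K_jq_{j,N}\ge0$. Nondegeneracy gives $|\tilde Y_{j,N}|+|\rho_{j,B}|\le CK_jD_j$, so both terms have integral $o(R_l)$ over each window considered.

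By (7), (10) and $\rho_j\ge0$, a coordinate of $\tilde Y_N$ decreases at rate at most $CR_l$, up to an error $o(R_l)$. If it reached $\epsilon R_l$, its integral over a slightly longer window would be at least of order $R_l$. Hence $\tilde Y_N=o(R_l)$ locally uniformly.

The Arzelà–Ascoli theorem applies to the other coordinates, and (9) and (10) give the two differential equations. In the limit, the coordinates in $N$ of (10) show that the integral of $M_N\bar X$ over every interval is nonnegative. ∎

*Lemma 12:* Almost surely $U_t\to0$. In particular $q_t\to\hat q$, and $\rho_{t,B}=0$ for all large $t$.

*Proof:* Let $\Theta_j=D_j+|X_j|^2/K_j^2$. By Lemma 5, $\sum_j\Theta_j/j<\infty$. Split time into consecutive windows of length 1. Since $\sum1/j=\infty$ and $j\tau_j$ varies by a factor $1+o(1)$ on a window, there are $t_l\to\infty$ with

$$\sum_{j\in I_{t_l}(1)}\tau_j\Theta_j\to0 .$$

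If $\lim U_t>0$, then $|Z_{t_l}|\asymp K_{t_l}$. Lemma 11 applies with the identity pair and $L_0=1$, and its limit has $\bar X=0$. As $M_B$ is invertible, (13) gives $\bar Y=0$, contradicting the norm at time 0.

Thus $|y_t|^2\le U_t\to0$. Since $\hat q_B>0$, the coordinates in $B$ are eventually never reflected. ∎

Let $\Pi$ project onto $\mathcal H^\perp$ and $\Pi'$ onto $(M\mathcal H)^\perp$. Since $M^\top M\mathcal H=\mathcal H$, the matrix $M$ maps $\mathcal H^\perp$ into $(M\mathcal H)^\perp$, and so $M\Pi=\Pi'M$. Vectors in $M\mathcal H$ vanish on $N$, so $\Pi'$ fixes vectors supported on $N$. By Lemma 12, this pair is compatible.

*Lemma 13:* For this pair, $\tilde Z_t$ is bounded a.s.

*Proof:* Otherwise Lemmas 8 and 11 give a nonzero solution of (13) on $[0,\infty)$ with $\bar X(T)\in\mathcal H^\perp$. Since $\ddot{\bar X}=-M_B^\top M_B\bar X$,

$$\bar X(T)=\sum_\sigma\big(v_{\sigma,1}\cos\sigma T+v_{\sigma,2}\sin\sigma T\big),$$

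where $\sigma$ runs over the distinct singular values of $M_B$ and the coefficients lie in the corresponding eigenspaces.

Each coordinate of $M_N\bar X$ is bounded and nonnegative, and has long-run average zero. Its square therefore has average zero too. That average is half the sum of its squared coefficients, so $M_Nv_{\sigma,1}=M_Nv_{\sigma,2}=0$ for every $\sigma$. Hence $\bar X(T)\in\mathcal H\cap\mathcal H^\perp=\{0\}$. Then $\bar Y=0$ by (13), a contradiction. ∎

## VII. Growth of the Oscillations

We now follow a mode that loses no energy. Either timescale may be the faster one. For a mode $v$, let

$$z_t=K_t^{-1/2}\big(v^\top X_t,\ v'^\top Y_{t,B}\big)^\top\in\mathbb R^2 .$$

This normalization comes from the classical adiabatic invariant of a slowly varying oscillator [22]. With $\beta=(\kappa_r-\kappa_q)/4$, define $\Psi_1=I$ and

$$\Lambda_t=\begin{pmatrix}(1+1/t)^{\beta}&0\\0&(1+1/t)^{-\beta}\end{pmatrix},\qquad G_t=\Lambda_t\begin{pmatrix}1&\sigma\tau_t\\-\sigma\tau_t&1\end{pmatrix},\qquad \Psi_{t+1}=G_t\Psi_t .$$

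*Lemma 14:* The matrices $\Psi_t$ and $\Psi_t^{-1}$ are bounded.

*Proof:* Let $z^+=G_tz$. Since $1/t=O(\tau_t)$,

$$\begin{aligned}|z^+|^2&=|z|^2+(2\beta/t)\big(z(1)^2-z(2)^2\big)+O(\tau_t^2)|z|^2,\\ z^+(1)z^+(2)&=z(1)z(2)-\sigma\tau_t\big(z(1)^2-z(2)^2\big)+O(\tau_t^2)|z|^2 .\end{aligned}$$

Put $\epsilon_t=2\beta/(\sigma t\tau_t)$, which tends to zero monotonically, and let $Q_t(z)=|z|^2+\epsilon_tz(1)z(2)$. The first-order terms cancel, so for large $t$

$$Q_{t+1}(z^+)\le\big(1+C\tau_t^2+C|\epsilon_{t+1}-\epsilon_t|\big)Q_t(z).$$

The errors are summable, so $\Psi_t$ is bounded. Since $\det G_t\ge1$, its inverse is bounded as well. ∎

The dominant noise in the mode is the bounded, centered, i.i.d. sequence

$$\nu_t=\begin{cases}v^\top(M_t^\top\hat q-f_t)&\text{if the weights are faster,}\\ v'^\top(h_t-M_t\hat r)_B&\text{if the multipliers are faster.}\end{cases}$$

Call the mode *excited* if $\nu_t$ has positive variance. With faster weights, this variance is at least that of $\Phi v$ under $c$, because $s_t^0$ is drawn independently. By Assumption 1, every mode other than $\pm e_1$ is then excited.

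*Lemma 15:* Let $\mathcal E$ be the event that $\rho_{t,B}=0$ for all large $t$ and $(M_Nv)^\top Y_{t,N}=O(\tau_tK_t^{3/2})$. Almost surely on $\mathcal E$, the sequence $z_t$ is bounded, and if $v$ is excited then $\limsup_t|z_t(1)|>0$.

*Proof:* Let $e$ be the unit vector of the fast coordinate in $\mathbb R^2$. From (5),

$$\Psi_{t+1}^{-1}z_{t+1}=\Psi_t^{-1}z_t+\tau_tK_t^{1/2}\,\Psi_{t+1}^{-1}\Lambda_t\,(\nu_te+\nu_t'+\Delta_t). \tag{14}$$

Here $\nu'_t$ is a martingale difference with $|\nu_t'|\le C(K_t^{-1}+\sqrt{U_t})$, and

$$\Delta_t=K_t^{-1}\big((M_Nv)^\top Y_{t,N},\ K_t^r\,v'^\top\rho_{t,B}\big)^\top .$$

On $\mathcal E$, the contribution of $\Delta_t$ to (14) is $O(\tau_t^2K_t)$, which is summable by (4). The martingale terms have a.s. summable conditional variances, also by (4). Hence $\Psi_t^{-1}z_t$ has a limit $z_\infty$ a.s. on $\mathcal E$, and $z_t$ is bounded by Lemma 14.

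Now let $v$ be excited. We exclude $z_\infty=0$ by an argument in the spirit of [23]. Let $\varsigma_t^2=\sum_{j\ge t}\tau_j^2K_j\asymp t\tau_t^2K_t$. Sum (14) over $j\ge t$ and consider the three contributions.

- The terms $\Delta_j$ contribute $O(\varsigma_t^2)=o(\varsigma_t)$ on $\mathcal E$.
- The terms $\nu_j'$ contribute $o(\varsigma_t)$ in probability. Indeed, after inserting the indicators of $K_j^{-1}+\sqrt{U_j}\le\epsilon$, their sum has second moment at most $C\epsilon^2\varsigma_t^2$. The indicators are eventually 1, because $U_j\to0$ by Theorem 9 or Lemma 12.
- The terms $\nu_j$ contribute a sum $S_t$ of independent centered vectors, and $S_t$ is independent of $z_t$. By Lemma 14, one coordinate of $S_t$ has variance at least $\varsigma_t^2/C$. Every summand has norm at most $C\varsigma_t/\sqrt t$.

The Berry–Esseen inequality, applied conditionally on $z_t$, gives

$$\mathbf P\big(|\Psi_t^{-1}z_t+S_t|\le\epsilon\varsigma_t\big)\le C(\epsilon+t^{-1/2}).$$

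Letting $t\to\infty$ yields $\mathbf P(\mathcal E\cap\{z_\infty=0\})\le C\epsilon$ for every $\epsilon>0$.

Thus, a.s. on $\mathcal E$, we have $z_t=\Psi_tz_\infty+o(1)$ with $|\Psi_tz_\infty|$ bounded away from zero. On a window, $\Psi_u\Psi_t^{-1}$ differs by $o(1)$ from a rotation through the angle $\sigma(T_u-T_t)$. A quarter turn exchanges the two coordinates up to sign, so $z_t(1)$ cannot tend to zero. ∎

**Main Result 2: Stability criterion with faster value weights**

*Theorem 16:* Let the GRLP be nondegenerate and let $\kappa_r<\kappa_q$. The scheme is stable if and only if $\mathcal H=\{0\}$. More precisely, the following hold a.s.

1) If $\mathcal H=\{0\}$, then $r_t$ is bounded and $|q_t-\hat q|=O(\sqrt{\gamma_t/\eta_t})$.
2) If $\mathcal H\ne\{0\}$, then the component of $r_t$ orthogonal to $\mathcal H$ is bounded, while

$$0<\limsup_{t\to\infty}\ (\gamma_t/\eta_t)^{1/4}\,|r_t|<\infty . \tag{15}$$

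*Proof:* Part 1 and the first claim of part 2 are Lemma 13.

For a hidden mode $v$, the event $\mathcal E$ has probability one by Lemma 12. Also $z_t(1)=(\gamma_t/\eta_t)^{1/4}v^\top x_t$. Applying Lemma 15 to an orthonormal basis of hidden modes gives the upper bound in (15).

For the lower bound, we need one hidden mode other than $\pm e_1$. If $N$ is nonempty, then $M_Ne_1\ne0$ by (2), so any hidden mode will do. If $N$ is empty, every mode is hidden, and $k\ge2$. ∎

It remains to describe the stable cases. We use Lindley's bound for a reflected recursion. Writing $\theta_j=\gamma_j(\zeta_j-Mx_j-\delta)(i)$, induction on $t\ge t'$ gives

$$q_t(i)\le\max\Big\{q_{t'}(i)+\sum_{t'\le j<t}\theta_j,\ \max_{t'\le u\le t}\sum_{u\le j<t}\theta_j\Big\}. \tag{16}$$

*Lemma 17:* Let $\mathcal E_0$ be the event that $Z_t$ is bounded and $\liminf_t(Mr_t-h)(i)>0$ for all $i\in N$. Almost surely on $\mathcal E_0$, we have $|Y_{t,N}|=O(\tau_tK_t^{3/2})=o(1)$.

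*Proof:* Fix $i\in N$ and take $t'=\lceil t/2\rceil$. Apply Azuma's inequality to $\gamma_j\zeta_j\mathbb 1\{|x_j|\le G\}$ for each integer $G$, with a union bound over $u$ and $t$. This shows that, a.s. on $\mathcal E_0$, there is an $\epsilon>0$ such that for all large $t$ and $t'\le u\le t$,

$$\sum_{u\le j<t}\theta_j\le\gamma_t\Big(O\big(\sqrt{(t-u)\log t}\big)-\epsilon(t-u)\Big).$$

The right side is at most $O(\gamma_t\log t)$. For $u=t'$ it is at most $-\epsilon t\gamma_t/3$, whereas $q_{t'}(i)=O(1/K_t^q)=o(t\gamma_t)$. By (16), $q_t(i)=O(\gamma_t\log t)$. Hence $Y_t(i)=O(\tau_tK_t^r\log t)=O(\tau_tK_t^{3/2})$, which tends to zero by (4). ∎

**Main Result 3: Size of the persistent oscillations**

*Theorem 18:* Let the GRLP be nondegenerate.

1) If $\kappa_r<\kappa_q$ and $\mathcal H=\{0\}$, then a.s.

$$\liminf_{t\to\infty}\ \min_{i\in N}\,(Mr_t-h)(i)=0,\qquad \limsup_{t\to\infty}\|\Phi r_t-\hat J_c\|_\infty\ge\frac{\min_{i\in N}\delta(i)}{1+\alpha}. \tag{17}$$

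2) Let $\kappa_q<\kappa_r$, and suppose that the sampled residual $(h_t-M_t\hat r)_B$ is not a.s. zero. Then a.s. some multiplier $q_t(i)$ with $i\in B$ equals zero infinitely often. Moreover, the rate (12) is exact: with $\|\cdot\|$ the spectral norm, a.s.

$$\limsup_{t\to\infty}\sqrt{\gamma_t/\eta_t}\;|r_t-\hat r|\ge\frac{\min_{i\in B}\hat q(i)}{\|M_B\|+2\|M_B^{-1}\|}. \tag{18}$$

*Proof:* In both parts $Z_t$ is bounded, so $z_t\to0$ for every mode. In both parts some mode is excited; in part 2 this holds because the vectors $v'$ span $\mathbb R^B$. Lemmas 15 and 17 therefore give

$$\mathbf P\big(\mathcal E_0\cap\{\rho_{t,B}=0\text{ for all large }t\}\big)=0 . \tag{19}$$

*Part 1.* By Lemma 12 and (19), $\mathcal E_0$ is a null event. So the lower limit in (17) is at most zero, and the second claim in (17) follows from (2).

To show that the lower limit is at least zero, we compare trajectories as in [19]. Take any $t_l\to\infty$. Both $Z_t$ and $\rho_t$ are bounded. By Lemmas 7 and 12, a subsequence of $Z(T_{t_l}+\cdot)$ converges locally uniformly on $\mathbb R$ to a bounded Lipschitz path $\bar Z=(\bar X,\bar Y)$. It satisfies $\bar Y_N\ge0$ and, almost everywhere,

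$$\dot{\bar X}=M^\top\bar Y,\quad \dot{\bar Y}_B=-M_B\bar X,\quad \dot{\bar Y}_N\ge-M_N\bar X-\delta_N,\quad \tfrac{d}{dT}|\bar Z|^2\le-2\delta_N^\top\bar Y_N .$$

In particular, $\delta_N^\top\bar Y_N$ is integrable over $\mathbb R$. Choose $L_j\to\infty$ such that $\bar Z(\cdot-L_j)$ converges locally uniformly to a path $Z^\circ=(X^\circ,Y^\circ)$. Then $Y^\circ_N=0$. The displayed relations pass to the limit, so $|Z^\circ|$ is constant and $M_NX^\circ+\delta_N\ge0$. For $Z^\circ$, and likewise for each of its time shifts,

$$\tfrac{d}{dT}|\bar Z-Z^\circ|^2\le-2\,\bar Y_N^\top(\delta_N+M_NX^\circ)\le0 .$$

Consequently $|\bar Z(0)-Z^\circ(L_j)|\le|\bar Z(-L_j)-Z^\circ(0)|\to0$, and so $M_N\bar X(0)+\delta_N\ge0$. Thus every limit point of $r_t$ satisfies all the constraints in $N$.

*Part 2.* By Theorem 9, $\mathcal E_0$ has probability one. By (19), some $i\in B$ has $\rho_t(i)>0$, and hence $q_{t+1}(i)=0$, infinitely often.

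Let $R=\limsup_t|X_t|$, and start a window of length 1 at a late time when $q_t(i)=0$. By (16) and (7), $q_u(i)\le\|M_B\|R+o(1)$ throughout this window. The integral of $Y(i)$ over it is therefore at most $\|M_B\|R-\hat q(i)+o(1)$. By (9) and Lemma 17, the same integral has absolute value at most $2\|M_B^{-1}\|R+o(1)$. Comparing the two bounds gives (18). ∎

## VIII. Discussion

### A. On Constraint Reduction

The binding constraints determine the solution of a nondegenerate GRLP, while the slack constraints limit the oscillations around it. The following corollary relates this to the approximate least upper bound projection of [1].

*Corollary 1:* Let the GRLP be nondegenerate and let the weights be faster.

1) Deleting all the slack constraints leaves $\hat r$ unchanged and makes the scheme unstable.
2) Stability requires $m-k$ to be at least the largest multiplicity of a singular value of $M_B$.
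3) Let $W^N$ consist of the slack columns of $W$. The scheme is stable if, for some $J$, the projection
$$(\hat\Gamma_NJ)(s)=\inf\big\{(\Phi r)(s):\ r\in\mathbb R^k,\ (W^N)^\top E\Phi r\ge (W^N)^\top HJ\big\}$$
is finite at every state. In particular, the scheme for the ALP is stable if every state has an action whose constraint is slack.

*Proof:* In part 1, $\hat r$ remains the unique solution because $\hat q_B>0$, and $\mathcal H$ becomes $\mathbb R^k$. In part 2, an eigenspace of dimension greater than $m-k$ meets $\ker M_N$ nontrivially.

In part 3, linear programming duality writes each $\phi(s)^\top$ as a nonnegative combination of the rows of $(W^N)^\top E\Phi$. The constant feature makes this a convex combination. If $M_Nv=0$, then

$$\|\Phi v\|_\infty\le\|(W^N)^\top E\Phi v\|_\infty=\alpha\|(W^N)^\top P\Phi v\|_\infty\le\alpha\|\Phi v\|_\infty ,$$

so $v=0$. Hence $\mathcal H=\{0\}$. For the ALP, a slack pair $(s,a)$ gives $(\hat\Gamma_NJ)(s)\ge(HJ)(s,a)$. ∎

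### B. An Illustration

Take two states and two actions, with $c$ and all transitions uniform. Let $g_1\equiv0$, $g_2\equiv-1$, $\phi(1)=(1,1)^\top$ and $\phi(2)=(1,-1)^\top$. Keep both constraints of action 1, and add a third constraint in one of two ways.

- **Sampling:** keep the constraint of action 2 at state 1. Then $M_N=(1-\alpha,\ 1)$.
- **Aggregation:** average the two constraints of action 2. Then $M_N=(1-\alpha,\ 0)$.

Both programs are nondegenerate, and both return $\hat J_c=J^*=0$ exactly. In both, $M_B^\top M_B=\operatorname{diag}(2(1-\alpha)^2,\,2)$. Sampling hides no mode, whereas aggregation hides $e_2$. The theorems give the following almost sure behavior of $\|\Phi r_t-J^*\|_\infty$.

| Step-sizes | Sampling | Aggregation |
|---|---|---|
| $\eta_t=t^{-0.6}$, $\gamma_t=t^{-1}$ | bounded, with upper limit at least $1/(1+\alpha)$ | unbounded, with peaks of order $t^{0.1}$ |
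| $\eta_t=t^{-1}$, $\gamma_t=t^{-0.6}$ | $O(t^{-0.2})$ | $O(t^{-0.2})$ |

### C. On Reinforcement Learning

Linearity of the multipliers does not by itself make (3) converge. Putting the value weights on the faster timescale, as one does for the critic in actor-critic methods, fails to give convergence to $\hat r$ for every nondegenerate GRLP satisfying our assumptions. The opposite order works without averaging, regularization or a known bound on the solution. With $\kappa_r=1$ and $\kappa_q$ just above $1/3$, it gives error $O(t^{-1/3+\epsilon})$. Any error bound for $\hat J_c$, such as that of [5], then applies to the limit.

Our results are asymptotic and assume independent samples. Theorem 9 allows degenerate programs, but Theorems 16 and 18 do not. When $m>k$, a hidden mode requires an exact algebraic relation, such as the symmetry in the illustration. Without such a relation, the relevant conclusion is the persistent error (17).

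## IX. Conclusion

We characterized the stability of two timescale descent-ascent for nondegenerate GRLPs. The scheme is stable exactly when the value weights are not faster than the multipliers, or when no mode of the binding constraints is hidden from the slack ones. We also found the exact order of growth in the unstable case and, under sampling noise, the exact order of convergence with faster multipliers. A matrix $W$ meant for learning should therefore be chosen together with the step-sizes, since two choices with the same solution can differ in stability.
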